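# Exponential Worst-Case Complexity of a Proximity Control Algorithm for Semi-Infinite Maximum Eigenvalue Functions

Claude

*Autonomous unpublished manuscript*

The proximity control algorithm of Apkarian, Noll and Prot halves its proximity parameter after every very successful step. We determine the price of this rule. For data with bounded first and second derivatives and bounded initial gap, the basic three-plane version needs $2^{\Theta(\varepsilon^{-2})}$ tangent programs in the worst case to reach an $\varepsilon$-critical point, already in two variables. The same holds in fixed dimension for bundles made of the aggregate and boundedly many peak frequencies, and in dimension $O(\varepsilon^{-2})$ for the bundle of all cutting planes. We also give a semialgebraic problem with convex objective, and a run of the basic version on it, whose distance to the minimizer after $N$ tangent programs is of order $1/\log N$. A positive lower bound on the parameter reduces the complexity to $O(\varepsilon^{-4})$.

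*Keywords:* Bundle method, proximity control, null step, worst-case complexity, maximum eigenvalue function, $H_\infty$-norm

## 1. Introduction

In nonconvex bundle methods the proximity parameter $\delta$ is often managed like the inverse of a trust region radius. Apkarian, Noll and Prot [1] use this idea to minimize

$$f(x)=\max_{\omega\in[0,\infty]}\lambda_1(F(x,\omega)),\qquad x\in\mathbb R^n, \tag{1}$$

where $F$ takes values in the symmetric or Hermitian $m\times m$ matrices, and $F$ and its derivatives $F',F''$ in $x$ are jointly continuous. They prove that if the initial level set is compact, every accumulation point of the serious iterates is critical [1, Theorem 9.1]. Nothing in their algorithm keeps $\delta$ away from zero, and $\delta\to0$ is regarded as the ideal case [1, Section 5].

We ask how far this theorem can be made quantitative. Suppose that $F'$, $F''$ and the initial gap are bounded. An $\varepsilon$-critical point is then reached after $O(\varepsilon^{-2})$ serious steps. But all these steps may halve $\delta$, and the next inner loop may then last exponentially long. We prove the following.

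- Every version of the algorithm needs at most $2^{O(\varepsilon^{-2})}$ tangent programs. With a positive lower bound on $\delta$ it needs $O(\varepsilon^{-4})$ (Theorem 4.1).
- The exponent $\varepsilon^{-2}$ is attained in $p+1$ variables when the bundle consists of the aggregate and at most $p+1$ peak frequencies, however these are selected. It is attained in $O(\varepsilon^{-2})$ variables when the bundle consists of all cutting planes (Theorem 6.2).
- On a fixed semialgebraic problem whose objective is convex and equals $t^4+u^2$ near the minimizer, the three-plane version can converge like $1/\log N$ (Theorem 7.1).
- On structured $H_\infty$ problems with two repeated gains, the three-plane version can take a number of steps exponential in the plant order (Proposition 8.1).

Polynomial bounds for convex proximal bundle methods are due to Kiwiel [10], Du and Ruszczyński [8], and Díaz and Grimmer [7]. Our upper bound uses their way of counting null steps. For weakly convex functions, the order $\varepsilon^{-4}$ was obtained for subgradient methods in [6], and for bundle methods with a fixed parameter and a known modulus of weak convexity in [13]. Oracle lower bounds for this class are the subject of [12]. Rates for the serious steps under error bounds or the Kurdyka–Łojasiewicz inequality are given in [2, 14].

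The lower bounds are our main contribution. We know of no published superpolynomial lower bound in $1/\varepsilon$ for a proximal bundle method. The closest earlier result is Nemirovski's exponential example for the unstabilized cutting plane method [9, Example XV.1.1.2]. Our constructions draw on three known ideas: prescribing iterates by interpolation [4], zigzagging of the Frank–Wolfe method near a face [3], and the linear description of lexicographic intervals of binary vectors [11].

Sections 2 and 3 fix the setting, and Section 4 contains the upper bound. Long inner loops are constructed in Section 5, and Section 6 steers the algorithm into them. The two remaining examples occupy Sections 7 and 8.

## 2. Preparation

The convex model of $f$ at $x$ is

$$\phi(y,x)=\max_{\omega}\lambda_1\big(F(x,\omega)+F'(x,\omega)(y-x)\big).$$

A *plane* at $x$ is an affine function $\alpha+g^\top(y-x)$ which is a convex combination of functions $Z\bullet(F(x,\omega)+F'(x,\omega)(y-x))$, where $Z\succeq0$ and $\operatorname{Tr}Z=1$. Planes minorize $\phi(\cdot,x)$, so $\alpha\le f(x)$. For $m=1$ every frequency contributes exactly one plane.

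**Definition 2.1.** A pair $(F,x^0)$ belongs to $\mathcal P(G,L,\Delta)$ if $\{f\le f(x^0)\}$ is compact, $f(x^0)-\min f\le\Delta$, and, in the spectral norm,

$$\|F'(x,\omega)d\|\le G\|d\|,\qquad \|F''(x,\omega)[d,d]\|\le L\|d\|^2$$

for all $x,\omega,d$. A point $x$ is *$\varepsilon$-critical* if some $z$ with $\|z-x\|\le\varepsilon/L$ satisfies $\operatorname{dist}(0,\partial f(z))\le\varepsilon$.

This is the usual notion of near-criticality, see [6]. In this class every plane has $\|g\|\le G$, the function $f+\frac L2\|\cdot\|^2$ is convex, and

$$|f(y)-\phi(y,x)|\le\tfrac L2\|y-x\|^2. \tag{2}$$

We call a frequency a *peak* if it is a local maximizer of $\omega\mapsto\lambda_1(F(x,\omega)+F'(x,\omega)(y-x))$ for some $x,y$.

**Lemma 2.2.** *A maximum of $C^2$ functions $f_0,\dots,f_M$ can be written in the form (1) with $m=1$, with the same bounds on the derivatives, and so that at every peak $\omega$ the function $F(\cdot,\omega)$ is one of the $f_i$.*

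**Proof.** Put

$$F(x,i+\theta)=(1-\theta)f_i(x)+\theta f_{i+1}(x)-\theta(1-\theta),\qquad 0\le\theta\le1,\quad 0\le i<M,$$

and $F(x,M+\theta)=f_M(x)-\theta/(1+\theta)$ for $\theta\ge0$. Every linearized frequency curve is strictly convex between consecutive integers up to $M$, and strictly decreasing afterwards. □

## 3. The algorithm

We recall the method of [1, Section 7]. Its parameters are $0<\gamma<\tilde\gamma<\Gamma<1$, and it starts from $x=x^0$ and $\delta=\delta_0>0$.

1. **Outer loop.** Stop if $0\in\partial f(x)$. Otherwise choose a set $\mathcal G_1$ of planes containing an exactness plane, that is, one with $\alpha=f(x)$. Put $k=1$.
2. **Tangent program.** Let $\phi_k$ be the maximum of the planes in $\mathcal G_k$, and let $y_k$ minimize $\phi_k(y)+\frac\delta2\|y-x\|^2$. Put
$$\pi_k=f(x)-\phi_k(y_k),\qquad \rho_k=\frac{f(x)-f(y_k)}{\pi_k},\qquad \tilde\rho_k=\frac{f(x)-\phi(y_k,x)}{\pi_k}.$$
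3. **Serious step.** If $\rho_k\ge\gamma$, replace $x$ by $y_k$, halve $\delta$ if $\rho_k>\Gamma$, and go to step 1.
4. **Null step.** Otherwise choose $\mathcal G_{k+1}$ containing an exactness plane, the aggregate plane, and a cutting plane. The latter belongs to a frequency $\omega_{k+1}$ and equals $\phi(y_k,x)$ at $y_k$. Double $\delta$ if $\tilde\rho_k\ge\tilde\gamma$. Increase $k$ and go to step 2.

By duality [1, Section 4], the aggregate $(\alpha_k^*,g_k^*)$ is the solution of

$$v_k=\min\Big\{f(x)-\alpha+\frac{\|g\|^2}{2\delta}:(\alpha,g)\in\operatorname{co}\mathcal G_k\Big\}. \tag{3}$$

It is a convex combination of planes active at $y_k$. Moreover, $y_k=x-g_k^*/\delta$, the tangent program has value $f(x)-v_k$, and

$$\pi_k=f(x)-\alpha_k^*+\|g_k^*\|^2/\delta\ \ge\ \max\{v_k,\ \|g_k^*\|^2/\delta\}. \tag{4}$$

A null step which leaves $\delta$ unchanged will be called *idle*. Step $k$ is idle whenever

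$$f(x)-f(y_k)<\gamma\pi_k\quad\text{and}\quad f(x)-\phi(y_k,x)<\gamma\pi_k. \tag{5}$$

A lower bound needs some restriction on $\mathcal G_k$, because the choice $\phi_k=\phi(\cdot,x)$ produces no idle steps. Following [1, (12)], let $\mathcal G_k$ consist of the planes of a finite set $\Omega_k$ of frequencies and, for $k\ge2$, the aggregate of step $k-1$. We speak of a *peak version* if all these frequencies are peaks. This permits secondary peaks, old cuts, and frequencies recycled from earlier inner loops. It excludes arbitrary frequency grids and recycled aggregates.

Let $\Omega(x)$ be the set of active frequencies, which is a singleton at the serious iterates constructed below. Two peak versions are of special interest.

- The *basic version* has $\Omega_1=\Omega(x)$ and $\Omega_{k+1}=\Omega(x)\cup\{\omega_{k+1}\}$. It is the algorithm of [1] without the optional enrichments.
- The *full memory version* has $\Omega_{k+1}=\Omega_k\cup\{\omega_{k+1}\}$. Here $\Omega_1$ consists of $\Omega(x)$ and any frequencies used in earlier inner loops.

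We write $N(\varepsilon)$ for the number of tangent programs solved until a serious iterate is $\varepsilon$-critical.

## 4. Upper bound

Put

$$\bar\delta=\max\Big\{\delta_0,\frac L{\tilde\gamma-\gamma}\Big\},\qquad \bar J=\frac{8\bar\delta\Delta}{\gamma\varepsilon^2}.$$

**Theorem 4.1.** *On $\mathcal P(G,L,\Delta)$ every version of the algorithm satisfies*

$$N(\varepsilon)\le2\bar J+\log_2\frac{\bar\delta}{\delta_0}+\frac{64\,G^2\bar\delta\bar J}{(1-\tilde\gamma)^2\,\underline\delta\,\varepsilon^2} \tag{6}$$

*with $\underline\delta=2^{-\bar J}\delta_0$. If halving is replaced by $\delta\mapsto\max\{\delta/2,\underline\delta\}$ for a fixed $\underline\delta\in(0,\delta_0]$, then (6) holds with this $\underline\delta$, so that $N(\varepsilon)=O(\varepsilon^{-4})$.*

**Proof.** 1) When $\delta$ is doubled, (2) and (4) give $\tilde\gamma-\gamma<\tilde\rho_k-\rho_k\le L/(2\delta)$. Hence $\delta\le\bar\delta$ throughout.

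2) Suppose $x$ is not $\varepsilon$-critical, and let $z$ minimize $f+L\|\cdot-x\|^2$. Since $2L(x-z)\in\partial f(z)$, we have $\|z-x\|>\varepsilon/(2L)$. Strong convexity gives $f(x)\ge f(z)+\frac32L\|z-x\|^2$. By (2), therefore, $\phi(z,x)\le f(x)-L\|z-x\|^2$. Testing the tangent program at $x+(L/\bar\delta)(z-x)$ yields

$$v_k\ge\frac{L^2\|z-x\|^2}{2\bar\delta}\ge\frac{\varepsilon^2}{8\bar\delta}. \tag{7}$$

A serious step from $x$ lowers $f$ by at least $\gamma v_k$, so there are at most $\bar J$ such steps. Consequently $\delta\ge\underline\delta$, and there are at most $\bar J+\log_2(\bar\delta/\delta_0)$ doublings.

3) Within an inner loop $v_k$ does not increase, because the aggregate is kept and $\delta$ does not decrease. At an idle step the cutting plane exceeds the aggregate at $y_k$ by $(1-\tilde\rho_k)\pi_k\ge(1-\tilde\gamma)v_k$. Giving these two planes the weights $\theta$ and $1-\theta$ in (3), we get

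$$v_{k+1}\le v_k-\theta(1-\tilde\gamma)v_k+2\theta^2G^2/\delta.$$

The choice $\theta=(1-\tilde\gamma)\delta v_k/(4G^2)$ is admissible, since $v_k\le G^2/(2\delta)$. It gives

$$\frac1{v_{k+1}}\ge\frac1{v_k}+\frac{(1-\tilde\gamma)^2\underline\delta}{8G^2}.$$

By (7), each inner loop has at most $64G^2\bar\delta/((1-\tilde\gamma)^2\underline\delta\varepsilon^2)$ idle steps. Adding the three kinds of steps proves (6). □

**Remark 4.2.** The proof uses $G$ only on the level set, and $L$ only on a ball containing the level set and the trial steps. For fixed $\underline\delta$ such a ball exists. The modified algorithm therefore has complexity $O(\varepsilon^{-4})$ under the hypotheses of [1, Theorem 9.1] alone.

## 5. Length of inner loop

In this section $x$ is fixed. We write $y-x=(s,u)\in\mathbb R\times\mathbb R^p$ and suppose that

$$\phi(y,x)=\max\{m_0(s),U(u)\},\qquad m_0(s)=f(x)-as, \tag{8}$$

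where $a>0$ and $U$ is a maximum of finitely many affine pieces. The working models consist of $m_0$, some pieces of $U$, and the aggregate. Cutting planes are chosen among $m_0$ and the pieces of $U$.

### 5.1. Bounded bundles

Let $b_0,\dots,b_p\in\mathbb R^p$ be unit vectors with $b_i^\top b_l=-1/p$ for $i\ne l$. They form a regular simplex with inradius $1/p$. Thus a convex combination omitting one of them has norm at least $1/p$, and $\min_ib_i^\top w\le-\|w\|/p$ for every $w$.

**Lemma 5.1.** *Let $U(u)=f(x)-V+G\max_ib_i^\top u$, where $V>0$ and $f(x)-\min f\le V$. Put $r=\sqrt{\delta V/\gamma}$ and suppose $a\ge10r$.*

*(i) If $a\le G/(240p^3)$ and every model contains at most $p$ pieces of $U$, the inner loop makes at least $\big(G/(160p^2r)\big)^2$ null steps.*

*(ii) If $p\le G/(2r)$, no step is accepted before all $p+1$ pieces have been used.*

**Proof.** Dividing $f$ and $\delta$ by $G$, we may assume $G=1$. Both $f$ and $\phi(\cdot,x)$ are at least $f(x)-V$. By (4) and (5), step $k$ is idle if $\|g_k^*\|>r$. Write $g_k^*=(-a\tau_k,w_k)$, where $\tau_k$ is the total weight of $m_0$ in the aggregate.

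In case (ii), as long as one piece has never been used,

$$\|g_k^*\|^2\ge a^2\tau_k^2+(1-\tau_k)^2/p^2\ge2r^2.$$

This proves (ii). We turn to (i).

1) Put $\beta=\delta V/a\le r/10$. Completing the square in (3) shows that

$$z_k=(\zeta_k,w_k),\qquad \zeta_k=a\tau_k-\beta,$$

is the point of least norm in the convex hull of $(a-\beta,0)$, the points $(-\beta,b_i)$ of the pieces in the model, and $z_{k-1}$ if $k\ge2$. In particular $\|z_k\|\le a$. A plane represented by the point $z$ has the value $\text{const}-z^\top z_k/\delta$ at $y_k$.

Let $K$ be the first index with $\zeta_K<r$. All earlier steps are idle. If there is no such index, there is nothing to prove.

2) Let $k<K$ and $d_k=(\|z_k\|^2-\|z_{k+1}\|^2)^{1/2}$. The cutting plane minimizes $z^\top z_k$, so it is represented by a point $z=(-\beta,b_i)$ with $z^\top z_k\le-\|w_k\|/p$. Also $\|z-z_k\|\le2$. The test point $z_k+\frac{\|w_k\|}{4p}(z-z_k)$ gives $\|w_k\|\le2pd_k$. The least norm property gives $\|z_{k+1}-z_k\|\le d_k$, so $\|w_{k+1}\|\le3pd_k$.

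Let $\theta$ be the weight which the pieces of $U$ in $\mathcal G_{k+1}$ receive in $z_{k+1}$. One piece is missing, and therefore

$$\theta\le p(\|w_k\|+\|w_{k+1}\|)\le5p^2d_k.$$

We have $\tau_{k+1}\ge(1-\theta)\tau_k$ and $\beta\le\zeta_k$. With $\kappa=10p^2$ it follows that

$$\zeta_{k+1}\ge(1-\kappa d_k)\zeta_k\ge\zeta_k/2. \tag{9}$$

3) We claim that $\|z_k\|\le2\zeta_k$ for $k\le K$. Initially $1-\tau_1\le p\|w_1\|\le pa$, so $\zeta_1\ge a/2\ge5r$ and the claim holds. Assume it holds at $k<K$.

If $d_k\ge2\kappa\|z_k\|^2$, then by (9)

$$\|z_{k+1}\|\le\|z_k\|\Big(1-\frac{d_k^2}{2\|z_k\|^2}\Big)\le(1-\kappa d_k)\|z_k\|\le2\zeta_{k+1}.$$

Otherwise

$$\|w_{k+1}\|\le6p\kappa\|z_k\|^2\le12p\kappa a\zeta_k\le240p^3a\,\zeta_{k+1}\le\zeta_{k+1},$$

and the claim follows again.

4) Let $k_0$ be the first index with $\zeta_{k_0}\le4r$. Then $\zeta_{k_0}\ge2r$ by (9), and $\|z_{k_0}\|\le8r$ by part 3). Summing over $k_0\le k<K$, we obtain

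$$\tfrac12\ge\zeta_K/\zeta_{k_0}\ge1-\kappa\sum d_k,\qquad \sum d_k^2\le64r^2.$$

The Cauchy–Schwarz inequality gives $K-k_0\ge(16\kappa r)^{-2}$. □

### 5.2. Full memory

Keeping all cuts defeats the simplex once its $p+1$ pieces are known. We replace it by a function whose trial steps run through the vertices of a cube.

Let $c_i=2^{-i-2}$ for $i=1,\dots,p$. For $\xi\in\mathbb R^p$ put

$$\psi(\xi)=-c^\top\xi+\max\Big\{0,\ \max_i3p^2(\xi_i-1),\ \max_{S}|S|\Big(1+\sum_{i\in S}(\xi_i-1)\Big)\Big\},$$

where $S$ ranges over the nonempty subsets of $\{1,\dots,p\}$. We refer to the three kinds of affine pieces as the *base piece*, the *box pieces* and the *set pieces*. Define

$$U(u)=4B\big(\psi(\xi)-\tfrac12\big),\qquad \xi=u/R-\mathbf 1,\qquad R=16Bp^2/G, \tag{10}$$

where $B>0$. The function $U$ is coercive, and its pieces have gradients of norm at most $G$. Moreover $-2B<U(0)<-B$, and only the base piece is active at $0$.

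**Lemma 5.2.** *Let $U$ be given by (10). Suppose that $f\ge0$, $f(x)\le\gamma B$, and*

$$R\ge4B/a,\qquad \delta\le\gamma a^2/(12B),\qquad \delta R^2\le2^{-p-3}B.$$

*If the first model is $m_0$ and all cutting planes, and no other pieces, are kept, the inner loop makes at least $2^p$ null steps.*

**Proof.** 1) The first trial step is $(a/\delta,0)$, with $\pi_1=a^2/\delta\ge12B/\gamma$. It is idle by (5), and its cutting plane is the base piece.

2) Consider a later step, and let $\tau$ be the weight of $m_0$ in its aggregate. Then $s=a\tau/\delta$, and $\|u\|\le a/\delta$ by (3). If $\tau>0$, then $m_0$ is active and hence not below the base piece. This gives

$$f(x)-\frac{a^2\tau}\delta\ge-2B-\frac{Ba}{R\delta},\qquad\text{so}\qquad \tau\le\frac{3B\delta}{a^2}+\frac B{Ra}\le\frac12.$$

Let $\psi_k$ be the maximum of the pieces of $\psi$ found so far. As $\tau<1$, we have $\phi_k(y_k)=4B(\psi_k(\xi)-\frac12)$. The optimality condition in $u$ says that $\xi$ minimizes

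$$\psi_k(\xi)+\tfrac\mu2\|\xi+\mathbf 1\|^2,\qquad \mu=\frac{\delta R^2}{4B(1-\tau)}\le\frac{c_p}4. \tag{11}$$

If $\psi_k(\xi)\le0$ and $\psi(\xi)\ge\frac34$, then $\pi_k\ge2B$ and $\phi(y_k,x)\ge B$. In that case the step is idle, and its cutting plane is a largest piece of $\psi$. Both inequalities hold at the points found in parts 3) and 4).

3) Suppose the model contains the base piece, the box pieces of a proper subset $I$ of the indices, and no set piece. The solution of (11) is $\xi_i=1$ for $i\in I$ and $\xi_i=c_i/\mu-1\ge3$ otherwise. With $M=\max_i\xi_i-1$ we have $3p^2M>p(1+pM)$, so the next cut is a new box piece. After $p$ such steps all box pieces are present.

4) Let $\nu\in\{0,1\}^p$ be nonzero. Suppose the set pieces in the model are exactly those whose incidence vectors are lexicographically greater than $\nu$. We show that $\nu$ solves (11).

None of these sets is contained in $\operatorname{supp}\nu$, so the base piece is active in $\psi_k$ at $\nu$. The box pieces with $\nu_l=1$ are also active. So are the set pieces of

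$$S_i=\{l<i:\nu_l=1\}\cup\{i\},\qquad \nu_i=0,$$

all of which are in the model. For $c'=c-\mu(\nu+\mathbf 1)$ we have

$$c'=\sum_{\nu_i=0}c_i'\,\mathbf 1_{S_i}+\sum_{\nu_l=1}\Big(c_l'-\sum_{i>l,\ \nu_i=0}c_i'\Big)e_l.$$

The coefficients are positive, because $c_l-\sum_{i>l}c_i=c_p\ge4\mu$, and their sum is less than $1$. Divide them by $|S_i|$ and $3p^2$ respectively, and give the remaining weight to the base piece. This verifies the optimality condition for (11).

The unique largest piece of $\psi$ at $\nu$ is the set piece of $\operatorname{supp}\nu$. Adding it produces the same situation for the lexicographic predecessor of $\nu$. Starting from $\nu=\mathbf 1$, the inner loop therefore visits all $2^p-1$ nonzero vertices. □

## 6. Lower bound

It remains to make $\delta$ exponentially small without meeting an $\varepsilon$-critical point. We fix $G,L,\Delta,\delta_0$ and the parameters of the algorithm, and take $\varepsilon$ small.

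Choose a smooth function $\chi$ supported in $(-\frac12,\frac12)$, with $\chi(0)=0$, $\chi'(0)=1$ and $|\chi|\le\frac12$. Let $C=2\max|\chi''|$ and put

$$a=\frac{8\varepsilon}{\sqrt\gamma},\qquad B=\frac{2\Delta}\gamma,\qquad \sigma=\frac{Ca}L,\qquad J=\Big\lfloor\frac\Delta{4a\sigma}\Big\rfloor=\Big\lfloor\frac{\gamma L\Delta}{256\,C\varepsilon^2}\Big\rfloor.$$

Let $j_0$ be the first index with $4\varepsilon^22^{j_0}/\delta_0>\Delta/8$, and let $j_1=j_0+J$. Define $t_0=0$ and

$$t_{j+1}-t_j=\begin{cases}2^{j+1}\varepsilon/\delta_0,&j<j_0,\\ \sigma,&j_0\le j<j_1.\end{cases}$$

Then $2\varepsilon t_{j_0}\le\Delta/4$ and $t_{j_0}-t_{j_0-1}>\Delta/(32\varepsilon)$.

Take a smooth function $q$ with $q(0)=\Delta$ and $|q''|\le L/2$, whose derivative behaves as follows.

- It equals $-2\varepsilon$ up to $t_{j_0}-3a/L$, and then decreases to $-a$ at $t_{j_0}$.
- It equals $-a$ on $[t_{j_0},t_{j_1}+1]$.
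- It then increases to $a$ over a length $5a/L$ and stays there.

This $q$ is coercive, and $\min q\ge\Delta/2-O(\varepsilon)>0$. Put

$$h(t)=a\sigma\Big(1-\sum_{j_0\le j<j_1}\chi\Big(\frac{t-t_j}\sigma\Big)\Big).$$

Then $h>0$, $|h'|=O(\varepsilon)$ and $|h''|\le L/2$.

Finally, let $U$ be a coercive maximum of finitely many affine functions with gradients of norm at most $G$, such that $U(0)\le-B$. Apply Lemma 2.2 to the pieces of

$$f(t,u)=\max\{q(t),\ q(t)-h(t),\ U(u)\}. \tag{12}$$

With $x^0=0$ this problem belongs to $\mathcal P(G,L,\Delta)$. The piece $q-h$ is never active in $f$, but it does affect $\phi$.

**Lemma 6.1.** *For $j\le j_1$, every peak version reaches $x^j=(t_j,0)$ with $\delta=2^{-j}\delta_0$. None of these points is $\varepsilon$-critical.*

**Proof.** Within distance $\varepsilon/L$ of these points we have $f=q$ and $|q'|\ge2\varepsilon$. This gives the second statement. We prove the first by induction. Write $m_0$ for the plane of $q$ at $x=x^j$.

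1) Let $j<j_0$. The solution of the tangent program for $m_0$ alone is $(t_{j+1},0)$. At that point $m_0=\phi(\cdot,x)$, because the plane of $q-h$ is $m_0-a\sigma$ and $U(0)<0<m_0$. Since $m_0\le\phi_1\le\phi(\cdot,x)$, the same point solves the actual program. Concavity of $q$ on $[t_j,t_{j+1}]$ gives $\rho_1\ge1$, so $\delta$ is halved.

2) Let $j_0\le j<j_1$. Now $a^2/\delta\ge B$, and the plane of $q-h$ is the constant $f(x)-a\sigma$. Until this plane enters the model we have $\phi_k\le\max\{m_0,U\}$. The test point $x+(B/a,0)$ then gives

$$\pi_k\ge v_k\ge B-\frac{\delta B^2}{2a^2}\ge\frac\Delta\gamma.$$

As $f(x)-f(y_k)<\Delta$ and $f(x)-\phi(y_k,x)\le a\sigma<\Delta$, all these steps are idle. The inner loop is finite by Theorem 4.1, so the constant plane does enter.

The solution for the model $\max\{m_0,f(x)-a\sigma\}$ is $(t_{j+1},0)$, where this model agrees with $\phi(\cdot,x)$. Hence that point is the next trial step. It has $\rho_k=1$, and $\delta$ is halved. □

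**Theorem 6.2.** *There is an absolute constant $c_0>0$ with the following property. Fix $G,L,\Delta,\delta_0>0$, the parameters $\gamma,\tilde\gamma,\Gamma$, and an integer $p\ge1$. Put $E=2^{c_0\gamma L\Delta/\varepsilon^2}$. For all sufficiently small $\varepsilon$, the class $\mathcal P(G,L,\Delta)$ contains*

*(a) a problem in $p+1$ variables on which every peak version with $|\Omega_k|\le p+1$ has $N(\varepsilon)\ge E$;*

*(b) a problem in $O(L\Delta/\varepsilon^2)$ variables on which the full memory version has $N(\varepsilon)\ge E$;*

*(c) a problem, of exponentially large dimension, on which every peak version uses at least $E$ different frequencies before a serious iterate is $\varepsilon$-critical.*

*In particular, (a) applies to the basic version in two variables.*

**Proof.** We use (12) and consider the inner loop at $x=x^{j_1}$, where $\delta\le2^{-J}\delta_0$. The plane of $q-h$ is $m_0-a\sigma$. It is never a cutting plane and receives no weight in an aggregate, so we are in the situation (8).

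For (a), take $U(u)=G\max_ib_i^\top u-B$. Then $V=f(x)+B\le2B$ and $r=O(2^{-J/2})$. For small $\varepsilon$ we have $10r\le a\le G/(240p^3)$. One frequency is occupied by $m_0$, so Lemma 5.1(i) applies. It gives at least a constant times $2^J$ null steps.

For (c), observe that $r$ does not depend on the dimension. Use the same $U$ with $p$ replaced by $\lfloor G/(2r)\rfloor$, and apply Lemma 5.1(ii).

For (b), take $U$ from (10) with $p$ replaced by $\lfloor J/2\rfloor$. Then $R$ is of order $\varepsilon^{-4}$, and the inequalities of Lemma 5.2 hold for small $\varepsilon$. In the earlier inner loops, inductively, all trial steps have $u=0$ and all cuts come from $q-h$. Thus no piece of $U$ is available for recycling. Lemma 5.2 gives $2^{\lfloor J/2\rfloor}$ null steps.

All three bounds exceed $2^{J/3}$ for small $\varepsilon$. □

For $\delta_0\le L$, Theorems 4.1 and 6.2 show that in cases (a) and (b) the worst-case value of $\log N(\varepsilon)$ has the exact order $L\Delta/\varepsilon^2$ as $\varepsilon\to0$. The constants depend only on $\gamma$ and $\tilde\gamma$.

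## 7. Logarithmic convergence on a fixed problem

The problems of Section 6 depend on $\varepsilon$. We now give a single problem on which every inner loop is long and every serious step halves $\delta$.

For $x=(t,u)\in\mathbb R^2$ put $q(x)=t^4+u^2$, and let

$$h(t,\omega)=5\omega^5H\Big(\frac{t-\omega}{\omega^2}\Big),\qquad H(\xi)=1+\frac\xi{1+\xi^2},\qquad h(t,0)=0.$$

Define $F(x,\omega)=q(x)-h(t,\omega)$ for $0\le\omega\le\frac12$, and

$$F(x,1)=q(x)-2t-4,\qquad F(x,2)=q(x)-t-1+u,\qquad F(x,3)=q(x)-t-1-u.$$

Extend $F$ between the nodes $\frac12,1,2,3$, and beyond $3$, as in Lemma 2.2.

The function $F$ is semialgebraic. Since $h$, $h_t$ and $h_{tt}$ are $O(\omega)$ uniformly in $t$, it has the regularity required in (1). The objective

$$f(t,u)=t^4+u^2+\max\{0,\ -2t-4,\ -t-1+|u|\}$$

is convex and coercive. It equals $t^4+u^2$ near its unique minimizer $0$.

**Theorem 7.1.** *Start the basic version at $x^0=(t_0,0)$, where $0<t_0\le(1-\Gamma)/400$ and $\delta_0\le t_0^3/25$. Let $x(N)$ be the serious iterate after $N$ tangent programs. Then, as $N\to\infty$,*

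$$\|x(N)\|=\Theta(1/\log N),\qquad f(x(N))=\Theta\big((\log N)^{-4}\big).$$

**Proof.** Consider an inner loop at $x=(t,0)$, where $0<t\le t_0$. Put $g=4t^3$ and assume $\delta\le g/100$. Write trial points as $y=(t-s,u)$, and let $z=s-t-1$.

The only active frequency is $0$, with plane $m_0=t^4-gs$. We describe a plane by its *excess* over $m_0$. The possible cutting planes have the excesses

$$2(z-1),\qquad z+u,\qquad z-u,\qquad h_t(t,\omega)s-h(t,\omega)\quad(0\le\omega\le\tfrac12).$$

1) For $s\ge1$, let $M(s)$ be the largest excess of the last kind. Taking $\omega=t$ gives $M(s)\ge5t^3(s-t^2)\ge\frac92t^3s$.

At a maximizing frequency $h_t>0$. Since $H'(\xi)=(1-\xi^2)/(1+\xi^2)^2$, this forces $|t-\omega|<\omega^2\le\omega/2$, so $\frac23t<\omega<2t$. Using $\frac12\le H\le\frac32$ and $H'\le1$, we find at this frequency

$$\tfrac92t^3\le h_t\le40t^3,\qquad \tfrac15t^2\le h/h_t\le54t^2,\qquad gs<M(s)\le10gs. \tag{13}$$

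Every trial step with $z\ge0$ is therefore idle, because $\phi(y,x)>f(x)$ and $f(y)\ge1>f(x)$.

2) The first trial step has $s=g/\delta\ge100$ and $u=0$. Its cut has excess $2(z-1)$. The second trial step is $z=1$, $u=0$, where this cut has weight $(g-\delta s)/2\in(0,1)$. We have reached the following state.

> The trial step satisfies $0<z\le1$ and $|u|\le z$. The excess of the aggregate is a nonnegative combination of $2(z-1)$ and $z\pm u$, and it vanishes at the trial step.

By optimality, that excess has gradient $(e,-\delta u)$ in $(s,u)$, where $e=g-\delta s\in[g/2,g]$.

3) Suppose the next cut is one of $z\pm u$. By symmetry we may assume that $u\ge0$ and that the cut is $z+u$. Define $z',u'$ by

$$e(z-z')=\delta u(u+z'),\qquad u'=-z'. \tag{14}$$

Then $0\le z-z'\le z/25$, and all three excesses in the model vanish at $(z',u')$. This point is optimal if

$$\big(e+\delta(z-z'),\ \delta z'\big)=\lambda(e,-\delta u)+\mu(1,1)$$

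with $\lambda,\mu\ge0$ and $\lambda+\mu\le1$. Solving gives

$$\lambda=\frac{e+\delta(z-2z')}{e+\delta u}>0,\qquad \mu=\delta(z'+\lambda u)>0.$$

Moreover $e(1-\lambda)=\mu-\delta(z-z')\ge\mu/2$. Since $e\le\frac12$, this implies $\lambda+\mu\le1$. So $(z',u')$ is the next trial step, and the state of part 2) is preserved.

4) After the first of these steps we have $z=1$, and $|u|=z$ holds from then on. By (14),

$$\frac1{z'}-\frac1z=\frac\delta e\Big(1+\frac z{z'}\Big)\in\Big[\frac{2\delta}g,\frac{5\delta}g\Big].$$

The competing excesses are $2z$ and $M(s)\in(g,30g]$. Hence the zigzag continues while $z>15g$, and it ends at the latest when $z<g/2$. A cut of the last kind thus appears after $\Theta(1/\delta)$ steps, with absolute constants.

5) With this cut, the next trial step is $s=\sigma:=h/h_t$, $u=0$. Indeed, the excess of the aggregate is nonpositive there, and the weight $(g-\delta\sigma)/h_t$ of the cut lies in $(0,1)$. By (13),

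$$\rho_k=\frac{t^4-(t-\sigma)^4}{4t^3\sigma}\ge1-\frac{3\sigma}{2t}\ge1-81t>\Gamma.$$

The step is accepted and $\delta$ is halved. As $(1-\sigma/t)^3\ge\frac12$, the condition $\delta\le g/100$ persists.

6) We conclude that $x^j=(t_j,0)$ with $\frac15t_j^2\le t_j-t_{j+1}\le54t_j^2$. Hence $t_j=\Theta(1/j)$. By part 4), reaching $x^j$ takes $\Theta(2^j)$ tangent programs, and the assertion follows. □

Any prescribed $\delta_0$ can be accommodated by multiplying $F$ by a constant. With a positive lower bound on $\delta$, Remark 4.2 and the convexity of $f$ give $f(x(N))=O(N^{-1/4})$ on the same problem.

## 8. An example in $H_\infty$-synthesis

In the application of [1, Section 10] one has $F=T^{\mathsf H}T$ and $f=\|T\|_\infty^2$, where $T$ is the closed-loop transfer function. In our example $F$ is diagonal. We assume that coordinate vectors are chosen as eigenvectors, and that the basic version keeps only those of the exactness plane and the latest cut.

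**Proposition 8.1.** *Let $\delta_0\le\gamma$. For every sufficiently large integer $D$ there is a plant of order $4D+3$, with controller structure $K=\operatorname{diag}(tI_{2D+1},uI_2)$ in the variables $(t,u)$, which has the following properties. Every such $K$ is stabilizing, and the optimal $H_\infty$-norm is $1$. From a suitable gain with closed-loop norm less than $4$, the basic version makes at least $2^{D/3}$ null steps before that norm drops below $2$. On the initial level set, $F'$ and $F''$ are $O(D^4)$.*

**Proof.** 1) Let $t_j=4\cos\frac{(2j-1)\pi}{2D}$ for $j=1,\dots,D$. Let $J\ge D/3-\frac12$ be the last index with $t_J\ge2$. Let $Q$ be the polynomial of degree less than $2D$ with $Q'(t_j)=0$ for all $j$, and

$$Q(t_j)=\sqrt{2t_jt_{j+1}-t_j^2}\quad(j<J),\qquad Q(t_j)=0\quad(j\ge J).$$

Hermite–Fejér interpolation at Chebyshev nodes is a positive operator which preserves constants [5, Chapter 3]. Hence $0\le Q\le4$ on $[-4,4]$. With $W(s)=1/(s+1)$ put

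$$T=\operatorname{diag}\big(tW,\ Q(t)W^{2D},\ (1+1000u)W,\ (1-1000u)W\big).$$

To realize the second entry, write $Q(t)=\sum_{i=0}^{2D}q_it^i$. For an input $w$, use Horner's scheme $\xi_0=q_{2D}w$, $\xi_i=Wt\xi_{i-1}+q_{2D-i}W^iw$. This takes $4D$ states and $2D$ copies of $t$. The other entries take one state each. There is no direct transmission from controls to measurements, and all closed-loop poles equal $-1$.

We have $f=\max\{t^2,Q(t)^2,(1\pm1000u)^2\}$. Its minimum $1$ is attained at $u=0$ and any node with $|t_j|\le1$. Markov's inequality gives the bounds on the derivatives. At points $x$ with $u=0$ we have $\phi(\cdot,x)\ge1$, so all cuts come from $\omega=0$.

2) Start at $(t_1,0)$. At $x=(t_j,0)$ with $j<J$, the first step has $\pi_1=4f(x)/\delta$ and is idle. Its cut is the constant $Q(t_j)^2>1$. The second trial step is therefore $(t_{j+1},0)$, and

$$\rho_2=\frac{t_j+t_{j+1}}{2t_j}>\Gamma$$

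for large $D$. Thus $(t_J,0)$ is reached with $\delta\le2^{1-J}\gamma$.

3) At this point the plane of $Q^2$ is zero and is never a cut. Lemma 5.1(i) applies with $p=1$, $G=2000$, $a=2t_J\in[4,8]$ and $V=t_J^2-1\le15$. Since $r^2\le30\cdot2^{-J}$, it gives at least $5\cdot2^J\ge2^{D/3}$ null steps. □

## Conclusion

The convergence theorem of [1] cannot be supplemented by a polynomial complexity bound. The worst case is $2^{\Theta(\varepsilon^{-2})}$, both for bounded bundles of peaks and for full memory, and the basic version can converge logarithmically on fixed semialgebraic data. The cause is the unrestricted halving of $\delta$: bounding $\delta$ below gives $O(\varepsilon^{-4})$ without any knowledge of $L$. These are worst-case statements about constructed problems. The lower bounds do not cover versions which add arbitrary frequency grids or recycle aggregates.
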